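# COVARIATES, NONCONVEXITY, AND THE COMPUTATIONAL LIMITS OF EMPIRICAL BAYES RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koenker and Mizera (2014) made the Kiefer-Wolfowitz estimator practical by convex optimization, and noted that convexity is lost when regression coefficients are estimated together with the mixing distribution. We determine the cost of this loss in a model with $n$ observations, $p$ standard Gaussian covariates, unit noise and a sub-Gaussian mixing distribution of scale $\tau$. Put $\sigma^2=1+\tau^2$ and $\lambda=p\sigma^2/n$. Suppose that $\sigma\le p$, and that $p$ and $n/p$ exceed a fixed power of $\log n$. Cross-fitted joint maximum likelihood then has regret $p/n$, up to logarithms. Among rules that use at most $p/\log^4n$ matrix-vector products with the design, the minimax regret is instead $(p/n)^{1/(1+\lambda)}$, again up to logarithms. The lower bound is unconditional, and two alternating steps attain it. If, in addition, $p\le n^{1-\delta}$ and the continuous learning with errors problem is exponentially hard, then vanishing regret is attainable in polynomial time if and only if $\lambda=o(\log n)$.

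## 1. Introduction

Much of the appeal of nonparametric empirical Bayes methods comes from the fact that a statistically good procedure is also easy to compute. The Kiefer and Wolfowitz (1956) estimator yields a rule with nearly parametric regret, as shown by Jiang and Zhang (2009) and recently sharpened by Chen and Wu (2026). Koenker and Mizera (2014) showed how to compute it efficiently as a convex program. In their Section 6, following Jiang and Zhang (2010), they add covariates to the model. They point out that the joint likelihood problem is no longer convex, and proceed by alternating between the coefficients and the mixing distribution. Our objective is to find how far this strategy, or any efficient replacement for it, can be taken.

We consider the homoscedastic version of their model with a Gaussian design,

$$Y_i=\mu_i+u_i,\qquad \mu_i=z_i^\top\beta+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

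where $z_i\sim\mathcal N(0,I_p)$, $\xi_i\sim F$ and $u_i\sim\mathcal N(0,1)$ are all independent. We observe $Y$ and the matrix $Z$ with rows $z_i^\top$. The parameter set $\Theta$ consists of the pairs $(\beta,F)$ with $|\beta|\le n^{10}$ and with $F$ sub-Gaussian of known scale $\tau$, meaning that $\int e^{t\xi}dF\le e^{\tau^2t^2/2}$ for all $t$.

Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and $\varphi=\varphi_1$. The errors $\varepsilon_i=\xi_i+u_i$ have density $g=F*\varphi$, score $s=g'/g$, and Fisher information $J=\int s^2g$. By Tweedie's formula, an oracle who knows $(\beta,F)$ uses $\mu_i^*=Y_i+s(\varepsilon_i)$ and has risk $1-J$. The regret of a rule $\hat\mu$ is

$$R(\hat\mu)=n^{-1}\mathbb E|\hat\mu-\mu|^2-(1-J)=n^{-1}\mathbb E|\hat\mu-\mu^*|^2 .$$

Write

$$\sigma^2=1+\tau^2,\qquad \lambda=p\sigma^2/n,\qquad \ell=\log n .$$

Thus $\lambda$ is the worst-case mean squared error of the least squares fitted values. Throughout, $c$ and $C$ are positive absolute constants, $n$ exceeds an absolute constant, and we assume

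$$p\ge\ell^{10},\qquad p+\sigma\le n/\ell^{10}. \tag{2}$$

An example conveys the results. Take $p=\sqrt n$ and $\lambda$ fixed. Joint maximum likelihood has regret $n^{-1/2+o(1)}$. The best worst-case regret attainable with $p/\ell^4$ evaluations of residuals and gradients is $n^{-1/(2+2\lambda)+o(1)}$, even if unlimited computation is allowed between evaluations. When $\lambda$ reaches order $\log n$, the first regret is still $n^{-1/2+o(1)}$, while the second is bounded away from zero. Under an exponential hardness assumption from lattice cryptography, the regret of every polynomial-time rule is then bounded away from zero as well.

Empirical Bayes estimation with covariates has also been studied by Cohen, Greenshtein, and Ritov (2013), Ignatiadis and Wager (2019), and Chen (2026). The last two papers obtain minimax rates when the scale of the prior is fixed. The covariates then cost roughly the error of a preliminary regression, and no computational obstacle appears.

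The closest lower bound is that of Celentano, Montanari, and Wu (2020). They show that approximate message passing is optimal among first order methods with coordinatewise Lipschitz updates, when the number of iterations and the limit of $n/p$ are fixed. The corresponding statistical limits are given by Barbier et al. (2019). Here $n/p$ diverges, the updates are arbitrary, and the number of iterations may come within a polylogarithmic factor of the number needed to read the whole design. We use the query model studied for principal components by Simchowitz, El Alaoui, and Recht (2018), and share with them the idea of bounding a truncated likelihood ratio one query at a time. Because $\lambda$ appears in the exponent, our argument must determine the attainable error in $\beta$ to within a factor $1+o(1)$. A bound up to constants would not identify the rate.

Computational thresholds for regression with unknown noise are studied by Compton and Schramm (2026), and by Diakonikolas et al. (2025), who use discrete Gaussian errors in a statistical query lower bound. Song, Zadik, and Bruna (2021) derive the hardness of learning periodic functions from lattice problems. To our knowledge, computational lower bounds for the regret in (1) have not been obtained before.

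Section 2 gives the statistical benchmark, Section 3 the rate for iterative methods, and Section 4 the result for polynomial time. Proofs are collected in the Appendix.

## 2. Joint Maximum Likelihood

Let $M=30\sigma\sqrt\ell$, and let $\mathcal H$ be the set of distributions on the grid $n^{-5}\mathbb Z\cap[-M,M]$. For $H\in\mathcal H$ put

$$g_H=H*\varphi,\qquad s_H=g_H'/\max(g_H,n^{-10}).$$

A joint maximum likelihood estimator $(\hat b,\hat H)$ is any pair that solves

$$\max\Big\{\sum_i\log g_H(Y_i-z_i^\top b)\ \Big|\ |b|\le n^{10},\ H\in\mathcal H\Big\} \tag{3}$$

to within an additive error of one. We compute it on each half of the sample, and predict the other half by $\hat\mu_i=Y_i+s_{\hat H}(Y_i-z_i^\top\hat b)$.

**Theorem 1.** *Under (2), this rule satisfies $\sup_\Theta R(\hat\mu)\le C(p+\sigma)\ell^6/n$. Every rule satisfies $\sup_\Theta R(\hat\mu)\ge cp/n$.*

**Remark 1.** The upper bound is an adaptation of the arguments of Zhang (2009) and Jiang and Zhang (2009), and serves as our benchmark. As long as $\sigma\le p$, the scale of the prior affects the minimax regret by at most a power of $\log n$.

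## 3. Alternating Iterations

**3.1. Two steps.** For fixed $b$, problem (3) is the convex program of Koenker and Mizera, and can be solved in polynomial time. We alternate it with Fisher scoring, in the manner of the adaptive estimators of Bickel (1982).

Divide the sample into $\lceil\ell\rceil$ folds of nearly equal size. To predict one fold, set aside five others and proceed as follows.

1. On all the remaining folds, compute the least squares estimate $b_0$ by $C\ell$ steps of gradient descent.
2. For $j=0,1$, solve (3) with $b=b_j$ fixed on an unused fold, and call the fitted score $\hat s_j$. On another unused fold, with $r_i=Y_i-z_i^\top b_j$, compute
$$b_j-\frac{\sum z_i\hat s_j(r_i)}{\sum\hat s_j(r_i)^2},$$
where $0/0=0$. Let $b_{j+1}$ be its projection on the ball of radius $\sigma$ about $b_0$.
3. Fit $\hat s_2$ in the same way on the fifth fold, and predict $\hat\mu_i=Y_i+\hat s_2(Y_i-z_i^\top b_2)$.

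We call $\hat\mu$ a *$T$-product rule* if it sees $Y$, but learns about $Z$ only through $T$ products of the form $Zv$ or $Z^\top w$. The vectors may be chosen adaptively and at random, and no other restriction is placed on computation. For $0<a\le1$ define

$$\rho_\lambda(a)=x\log(e/x),\qquad\text{where } x=a^{1/(1+\lambda)}.$$

**Theorem 2.** *Under (2), the rule above is a $C\ell^2$-product rule, runs in polynomial time, and satisfies*

$$\sup_\Theta R(\hat\mu)\le C\rho_\lambda\Big(\frac{(p+\sigma)\ell^{10}}{n}\Big).$$

**Remark 2.** Let $J(v)$ be the Fisher information of $F*\varphi_v$, so that $J(1)=J$. If $|\beta-b|^2=t$, the residuals at $b$ have density $F*\varphi_{1+t}$. The Kiefer-Wolfowitz step is therefore correctly specified, but it sees only the information $J(1+t)$. A scoring step replaces $t$ by roughly $p/\{nJ(1+t)\}$. This is an analogue of the state evolution of message passing; for smoothed Fisher information in location problems, see Gupta et al. (2022).

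The exponent in Theorem 2 arises because $J(1+\lambda)$ is never much smaller than $J^{1+\lambda}$. Either $J^{1+\lambda}$ exceeds about $(p+\sigma)/n$, and the iteration converges quickly, or $J$ is small and the oracle has little to gain.

**3.2. A matching lower bound.** Neither further iterations nor better updates improve the exponent.

**Theorem 3.** *Under (2), there is a sub-Gaussian $F$ of scale $\tau$ such that every $T$-product rule with $T\le p/\ell^4$, even one that knows $F$, satisfies*

$$\sup_{|\beta|\le n^{10}}R(\hat\mu)\ge c\,\rho_\lambda\Big(\frac{p}{n\ell^{10}}\Big).$$

When $\sigma\le p$, the bounds in Theorems 2 and 3 differ by a factor of at most $C(2\ell^{20})^{1/(1+\lambda)}$. This gives the following.

**Corollary 1.** *Assume (2), $\sigma\le p$ and $C\ell^2\le T\le p/\ell^4$. The minimax regret over $\Theta$ among $T$-product rules is*

$$\Big(\frac pn\Big)^{1/(1+\lambda)}\Big(1+\frac{\log(n/p)}{1+\lambda}\Big)$$

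*up to powers of $\log n$, and up to absolute constants if $\lambda\ge\log\log n$.*

**Remark 3.** Evaluating the likelihood at a new $b$ takes one product, and its gradient takes one more. Fitting a density to the residuals takes none, whether it is done by interior point methods, by EM, or under a shape constraint. Theorem 3 thus applies to alternating schemes with line searches, quasi-Newton updates and random restarts, provided they stay within the budget. The budget cannot be raised to $p$, since $p$ products reveal $Z$ and allow the rule of Theorem 1.

## 4. Polynomial Time

A method that forms a full Hessian reads all of $Z$, and is not covered by Theorem 3. For such methods we need a hardness assumption.

In the *continuous learning with errors* problem $\mathrm{CLWE}_d$ of Bruna, Regev, Song, and Tang (2021), one observes pairs $(z_i,y_i)$ with independent $z_i\sim\mathcal N(0,I_d)$. Under the null, the $y_i$ are independent of the $z_i$ and iid uniform modulo one. Under the alternative,

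$$y_i=\sqrt d\,z_i^\top w+\eta_i\pmod 1,$$

where the $\eta_i$ are iid $\mathcal N(0,d^{-2})$ and $w$ is a single uniformly random unit vector. The *advantage* of a test is the absolute difference between its rejection probabilities in the two cases. Tests may depend on $d$. As is customary, we describe algorithms in terms of real numbers, understood to be carried to polynomially many digits. Consider two hypotheses.

- **(P)** For every $k$ and all large $d$, no test running in time $d^k$ has advantage $d^{-k}$ or more.
- **(E)** For some $\alpha>0$ and all large $d$, no test running in time $2^{\alpha d}$ has advantage $2^{-\alpha d}$ or more.

Bruna et al. show that an efficient test for these parameters would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors. This is the basis for (P). The stronger hypothesis (E) says that the exponential running time of known tests is necessary.

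Let $F_h$ be the distribution on $(h\tau^2/\sigma^2)\mathbb Z$ with masses proportional to $e^{-\xi^2/2\tau^2}$. The following reduction is unconditional.

**Theorem 4.** *Assume (2), $\tau\ge1$, $3\le d<p$ and $0<h\le\min\{d/2,\sqrt{\lambda/d}/6\}$. Then $F_h$ is sub-Gaussian of scale $\tau$. For every rule $\hat\mu$ there is a test for $\mathrm{CLWE}_d$, using one call to the rule and $n^{C}$ further operations, whose advantage $A$ satisfies*

$$\sup_{|\beta|\le n^{10}}n^{-1}\mathbb E_{\beta,F_h}|\hat\mu-\mu|^2\ \ge\ 1-\frac2{\sigma^2}-6A-\frac Cn .$$

**Corollary 2.** *Let $n\to\infty$ with $p$ and $\sigma$ satisfying (2), and fix $\delta>0$.*

*(i) If (P) holds and $\min(p,\lambda)\ge n^\delta$, or if (E) holds and $\lambda/\log n\to\infty$, then every polynomial-time rule has $\sup_\Theta R(\hat\mu)\ge1-o(1)$.*

*(ii) If (E) holds and $p+\sigma\le n^{1-\delta}$, then a polynomial-time rule with $\sup_\Theta R(\hat\mu)\to0$ exists if and only if $p\sigma^2=o(n\log n)$.*

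**Remark 4.** In the examples that prove (i), the oracle's risk tends to zero. By Theorem 1, so does the risk of joint maximum likelihood. Yet no polynomial-time rule improves asymptotically, in the worst case over $\beta$, on the naive predictor $Y$. Under these hypotheses, problem (3) itself cannot be solved in polynomial time.

## 5. Conclusion

In model (1), under (2) and with $\sigma\le p$, the alternating strategy of Koenker and Mizera, suitably implemented, is rate optimal up to logarithms among rules that use at most $p/\ell^4$ products with the design. It matches joint maximum likelihood in exponent when $\lambda\to0$. For fixed $\lambda>0$ its exponent is smaller by the factor $1+\lambda$.

The bounds of Section 3 need not match when $\sigma$ is much larger than $p$. For general polynomial-time rules we have located the threshold for vanishing regret, under (E), but have not determined the exact exponent below it. The results concern many covariates, and say nothing against the alternating method in applications with only a few, such as the baseball example of Koenker and Mizera.

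## Appendix A

We use without comment the inequalities of Hoeffding, Bernstein and Anderson, and chi-squared tail bounds. We also use the fact that the singular values of a standard Gaussian $m\times k$ matrix, $m\ge k$, lie within $\sqrt k+y$ of $\sqrt m$ with probability at least $1-2e^{-y^2/2}$.

Two facts about Gaussian mixtures are quoted. First, by Lemma 2 of Zhang (2009), $\{g_H:H\in\mathcal H\}$ has an $n^{-5}$-net in the supremum norm with log-cardinality at most $CM\ell^2$. Second, by Lemma 1 of Jiang and Zhang (2009), if $g,\tilde g$ are location mixtures of $\varphi$ and $D^2=\int(\sqrt g-\sqrt{\tilde g})^2$, then for $\varrho=n^{-10}$,

$$\int\Big(\frac{g'}{g\vee\varrho}-\frac{\tilde g'}{\tilde g\vee\varrho}\Big)^2g\le CD^2\max\{|\log\varrho|^3,|\log D|\}\le C\ell^3(D^2+n^{-2}). \tag{4}$$

Jensen's inequality gives $(g_H'/g_H)^2\le-\log(2\pi g_H^2)$, and hence $|s_H|\le C\sqrt\ell$.

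**Lemma 1.** *Let $(\hat b,\hat H)$ be computed from $m\le n$ observations from (1), where $|\beta|\le n^{10}$ and $F$ is sub-Gaussian of scale $3\sigma$. With probability at least $1-Cn^{-2}$, a new observation satisfies*

$$\mathbb E\big[\{s_{\hat H}(Y-z^\top\hat b)-s(\varepsilon)\}^2\mid\hat b,\hat H\big]\le C(p+\sigma)\ell^6/m .$$

*In the model without covariates, $p+\sigma$ may be replaced by $\sigma$.*

*Proof.* Truncating $F$ and rounding to the grid gives $H_0\in\mathcal H$ with $\|g_{H_0}-g\|_1\le Cn^{-5}$. The likelihood ratio of $(\beta,H_0)$ to the truth is therefore at least $1/2$, except with probability $Cn^{-4}$. On this event the likelihood ratio of $(\hat b,\hat H)$ is at least $1/(2e)$. Except with probability $n^{-2}$, all observations lie in $E=\{|z|\le n,\ |\varepsilon|\le2M\}$.

Let $q_0$ be the true conditional density of $Y$ given $z$. Call a candidate $q(y|z)=g_H(y-z^\top b)$ *distant* if its squared Hellinger distance from $q_0$, averaged over $z$, is at least $\delta^2$. Combine the net above with an $n^{-6}$-net for $b$, and choose a distant representative from each cell that contains one. This gives at most $\exp\{C(p+\sigma)\ell^3\}$ distant candidates $q_j$, such that every distant candidate is bounded on $E$ by some $q_j+4n^{-5}$. Moreover,

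$$\mathbb E\Big[1_E\sqrt{(q_j+4n^{-5})/q_0}\Big]\le1-\delta^2/2+\sqrt{16Mn^{-5}}\le1-\delta^2/2+1/n .$$

Apply Markov's inequality to the product over the observations, and sum over $j$. For $\delta^2=C(p+\sigma)\ell^3/m$, the estimator is distant with probability at most $Cn^{-2}$.

Now apply (4) conditionally on the new $z$. It remains to account for the truncation of the true score. Since $s(\varepsilon)=-\mathbb E(u|\varepsilon)$, this costs at most

$$\mathbb E[s(\varepsilon)^21\{g(\varepsilon)<\varrho\}]\le\sqrt3\,\{4M\varrho+\mathbb P(|\varepsilon|>2M)\}^{1/2}\le n^{-2}.$$

Without covariates no net for $b$ is needed. ∎

*Proof.* [Theorem 1] The upper bound follows from Lemma 1, since the conditional regret is at most $C\ell$ on the exceptional event.

For the lower bound take $F$ concentrated at zero and $\beta\sim\mathcal N(0,I_p)$. Given the data, $\mu^*=Z\beta$ is Gaussian with covariance $Z(Z^\top Z+I)^{-1}Z^\top$. With probability tending to one this matrix has $p$ eigenvalues above $1/2$. Anderson's inequality shows that, with probability tending to one, $|\hat\mu-\mu^*|^2\ge p/4$ while $|\beta|\le n^{10}$. ∎

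The next lemma rests on the log-convexity of Fisher information along the one-dimensional heat flow, which is due to Ledoux, Nair, and Wang (2021). We include a verification.

**Lemma 2.** *Let $\Lambda=2+\log(1/J)$ and $q=J/(e^2\Lambda)$. Then $J(1+t)\ge Jq^t$ for all $t\ge0$.*

*Proof.* Let $f=F*\varphi_v$ and $\psi=f'/f$, and take expectations under $f$. The derivatives of $\psi$ are polynomials in conditional moments of the Gaussian noise, so they have moments of all orders. Hence $\mathbb E(k'+k\psi)=0$ for every polynomial $k$ in $\psi$ and its derivatives. Together with $\partial_vf=f''/2$, this gives

$$J'(v)=-\mathbb E\psi'^2,\qquad J''(v)=\mathbb E(\psi''^2-2\psi'^3).$$

The choices $k=\psi\psi',\ \psi^3,\ \psi\psi'^2,\ \psi^3\psi'$ and $\psi^5$ then show that, for all real $r$,

$$J''(v)+2rJ'(v)+r^2J(v)=\mathbb E\big(\psi''+2\psi\psi'+\tfrac13\psi^3+r\psi\big)^2+\tfrac1{45}\mathbb E\psi^6\ge0 .$$

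Thus $\log J(v)$ is convex. Since $J(v)\le1/v$, comparison of the slopes on $[1/\Lambda,1]$ and $[1,1+t]$ yields

$$\frac1t\log\frac{J(1+t)}{J}\ge-\frac{\log(\Lambda/J)}{1-1/\Lambda}\ge-\log(\Lambda/J)-2 .$$

The last step uses $\log(\Lambda/J)\le2(\Lambda-1)$. ∎

*Proof.* [Theorem 2] Each target fold requires $O(\ell)$ products and three convex programs of polynomial size. Fix a target fold, and put $t_j=|\beta-b_j|^2$ and $a_0=(p+\sigma)\ell^8/n$. The estimates below hold outside an event of probability $Cn^{-2}$, whose contribution to the regret is negligible.

*The starting value.* Least squares uses a submatrix $Z_0$ with $n_0\ge n(1-7/\ell)$ rows, and errors $\varepsilon_0$. Averaging the sub-Gaussian bound over a Gaussian vector shows that $|\varepsilon_0|^2/\sigma^2$ obeys the upper Chernoff bound for $\chi^2_{n_0}$. Given $\varepsilon_0$, the vector $Z_0^\top\varepsilon_0$ is $\mathcal N(0,|\varepsilon_0|^2I_p)$. The least squares error is consequently at most

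$$\frac{\sigma(\sqrt n+C\sqrt\ell)(\sqrt p+C\sqrt\ell)}{(\sqrt{n_0}-\sqrt p-C\sqrt\ell)^2}.$$

As $\|Z_0^\top Z_0/n_0-I\|\le1/2$, gradient descent from zero reaches accuracy $n^{-2}$ in $C\ell$ steps. By (2),

$$t_0\le\lambda(1+C/\ell)\le\sigma^2. \tag{5}$$

The ball about $b_0$ therefore contains $\beta$. Projection on it does not increase the error, and $t_j\le4\sigma^2$ for all $j$.

*One step.* Condition on $\Delta=\beta-b_j$. A new residual $r=z^\top\Delta+\varepsilon$ has density $F*\varphi_{1+t_j}$. Let $\psi$ be its score, and $I=J(1+t_j)$. Lemma 1, applied to the mixing distribution $F*\mathcal N(0,t_j)$, gives $\mathbb E(\hat s_j-\psi)^2\le a_0$. Integration by parts gives

$$\mathbb E[z\hat s_j(r)]=-\Delta\,\mathbb E[\hat s_j\psi],\qquad \mathbb E[u\hat s_j(r)]=-\mathbb E[\hat s_j\psi]. \tag{6}$$

Suppose that $I\ge\ell a_0$. Both $\mathbb E\hat s_j^2$ and $\mathbb E\hat s_j\psi$ are then $I+O(\sqrt{Ia_0})$.

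Consider averages over the scoring fold, of size $m\asymp n/\ell$. By Bernstein's inequality, the average of $\hat s_j^2$ differs from its mean by at most $C(\ell\sqrt{I/m}+\ell^2/m)\le C\sqrt{Ia_0}$. The same holds for the component of $z\hat s_j(r)$ along $\Delta$, after truncating that component of $z$ at $4\sqrt\ell$. Given the residuals, the other $p-1$ components of the average are independent centered normals with variance at most $CI/m$. Their norm is also at most $C\sqrt{Ia_0}$.

The averaged numerator in the update is thus $-I\Delta+O\{(1+\sqrt{t_j})\sqrt{Ia_0}\}$, and the averaged denominator is $I+O(\sqrt{Ia_0})\ge I/2$. We conclude that

$$t_{j+1}\le\frac{C(1+t_j)a_0}{J(1+t_j)}\qquad\text{whenever } J(1+t_j)\ge\ell a_0. \tag{7}$$

*The regret.* By (6), the conditional regret on the target fold is

$$J-J(1+t_2)+\mathbb E(\hat s_2-\psi)^2\le J-J(1+t_2)+a_0. \tag{8}$$

Let $a=\ell^2a_0$ and $x=a^{1/(1+\lambda)}$, so that $1/n\le a\le x\le1$. If $\lambda>\ell$, then $x\ge1/e$ and (8) suffices. If $q\le x$, with $q$ as in Lemma 2, then $J\le Cx\log(e/x)$ and again (8) suffices.

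In the remaining case $\lambda\le\ell$ and $J>q>x$. Lemma 2 and (5) give

$$J(1+t_0)\ge x^{(1+\lambda)(1+C/\ell)}\ge ca .$$

Hence $t_1\le C/\ell$ by (7). Since $q>1/n$, it follows that $J(1+t_1)\ge cJ\ge ca$, and a second application of (7) gives $t_2\le Ca_0/J$. Finally,

$$J-J(1+t_2)\le Jt_2\log(1/q)\le C\ell a_0\le Cx .\qquad∎$$

For the lower bound we need to compare a degenerate Gaussian law with a product law.

**Lemma 3.** *Let $W\subset\mathbb R^n$ be a subspace of dimension at most $T$, where $1\le T\le n$. Let $0<v\le n^2$, and let $\log\Psi$ be $n$-Lipschitz on $\mathbb R^n$. For $\zeta\sim\mathcal N(0,I_n)$ and any $m\in\mathbb R^n$,*

$$\mathbb E\Psi(m+\sqrt v\,\Pi_W^\perp\zeta)\le e^{CT\ell}\,\mathbb E\Psi(m+\sqrt v\,\zeta),$$

*where $\Pi_W$ is the orthogonal projection on $W$ and $\Pi_W^\perp=I-\Pi_W$.*

*Proof.* The event $\sqrt v\,|\Pi_W\zeta|\le1/n$ is independent of $\Pi_W^\perp\zeta$ and has probability at least $(2n^3)^{-T}$. On this event the two values of $\Psi$ differ by a factor of at most $e$. ∎

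*Proof.* [Theorem 3] We may take $T=\lfloor p/\ell^4\rfloor$. Put $a=p/(n\ell^{10})\ge1/n$ and $x=a^{1/(1+\lambda)}$. If $x\log(e/x)\le p/n$, the point mass used for Theorem 1 proves the claim. We therefore assume the opposite, which implies $x\ge p/(2n\ell)$.

*The mixing distribution.* Let $\omega^2=\max\{\log(1/x),\omega_0^2\}$, where $\omega_0\ge2$ is an absolute constant chosen at the end. Then

$$\omega^2\le\ell,\qquad \omega^2\lambda\ge\log(x/a)\ge2,\qquad \sigma^2=\lambda n/p\ge\ell^9. \tag{9}$$

Let $F$ have density proportional to $\varphi_{\tau^2}(\xi)(1+\cos\omega'\xi)$, where $\omega'=\omega\sigma^2/\tau^2$. Its moment generating function is

$$e^{\tau^2t^2/2}\,\frac{1+e^{-\tau^2\omega'^2/2}\cos(\tau^2\omega't)}{N}\le e^{\tau^2t^2/2},\qquad N=1+e^{-\tau^2\omega'^2/2}.$$

Convolution with $\varphi$ gives

$$g(y)=N^{-1}\varphi_{\sigma^2}(y)(1+\kappa\cos\omega y),\qquad \kappa=e^{-\omega^2\sigma^2/2\tau^2}.$$

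By (9), $e^{-\omega^2-1}\le\kappa^2\le e^{-\omega^2}$. It therefore suffices to bound the regret below by $c\kappa^2\omega^2$. We also have $\kappa\ge c\sqrt x$, and so

$$\kappa\omega^2\sigma^2\ge c\sqrt{n/(p\ell)}\ge2\pi. \tag{10}$$

Let $P$ be the joint law of all variables when $\beta\sim\mathcal N(0,\sigma^2I_p)$. Let $Q$ be the same law with $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ instead. Then

$$dP/dQ\le L(\varepsilon):=\prod_i(1+\kappa\cos\omega\varepsilon_i)\le e^{\kappa n}.$$

*Conditioning under $Q$.* The matrix $X=[Z,\ \varepsilon/\sigma]$ is standard Gaussian and independent of $\beta$. Given $\beta$, both $Y=X(\beta,\sigma)$ and $Zv=X(v,0)$ are products with $X$.

Let $\mathcal F_t$ be generated by $\beta$, the rule's random seed, $Y$, and the first $t$ answers, each answer $Z^\top w$ being enlarged to $X^\top w$. Let $V_t$ and $W_t$ be the spans of the vectors $v$ and $w$ used in these queries. Let $U_t$ be the span of $(\beta,\sigma)$ and $V_t\times\{0\}$.

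Each query is determined by the past, and reveals linear functionals of $X$. By induction, $\Pi_{W_t}^\perp X\Pi_{U_t}^\perp$ is standard Gaussian on $W_t^\perp\otimes U_t^\perp$ given $\mathcal F_t$, and the rest of $X$ is $\mathcal F_t$-measurable.

Write $\sigma e_{p+1}=c_t+d_t$, where $e_{p+1}$ is the last coordinate vector, $c_t\in U_t$ and $d_t\perp U_t$. Since $\varepsilon=X(c_t+d_t)$,

$$\varepsilon\mid\mathcal F_t\sim\mathcal N(m_t,v_t\Pi_{W_t}^\perp),\qquad m_t=Xc_t+\Pi_{W_t}Xd_t,\qquad v_t=|d_t|^2. \tag{11}$$

With $D_t$ the distance from $\beta$ to $V_t$,

$$v_t=\min_r\{\sigma^2(1-r)^2+r^2D_t^2\}=\frac{\sigma^2D_t^2}{\sigma^2+D_t^2}.$$

Define the increasing events $B_t=\{v_t<\lambda(1-1/\ell)\}$. Note that $B_{t+1}\in\mathcal F_t$, because the next query is already determined by $\mathcal F_t$.

Under $Q$, given $Z$, $Y$ and the seed, the space $V_T$ is fixed and $\beta$ is Gaussian with covariance $\sigma^2(Z^\top Z+I)^{-1}$. By Anderson's inequality, $D_T^2$ is conditionally stochastically larger than $\sigma^2\chi^2_{p-T}/(\|Z\|^2+1)$. The inequalities $\chi^2_{p-T}\ge p\{1-1/(8\ell)\}$ and $\|Z\|^2+1\le n\{1+1/(8\ell)\}$ each fail with probability at most $e^{-cp/\ell^2}$. Since $\sigma^2\ge\ell^{10}\lambda$,

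$$Q(B_T)\le e^{-cp/\ell^2}. \tag{12}$$

*Transfer to $P$.* Let $L_t=\mathbb E_Q(L\mid\mathcal F_t)$. The function $\log L$ has Lipschitz constant at most $2\kappa\omega\sqrt n\le n$. Lemma 3 and (11) give

$$\log L_t\le CT\ell+\kappa e^{-\omega^2v_t/2}\sum_i\cos\omega m_{t,i}. \tag{13}$$

We treat the two parts of $m_t$ separately. For the first, put

$$\Gamma=\sup_{|k|\le\sigma}\Big|\sum_i\big\{\cos\omega(Xk)_i-e^{-\omega^2|k|^2/2}\big\}\Big|,\qquad k\in\mathbb R^{p+1}.$$

An $n^{-3}$-net of the ball has $e^{Cp\ell}$ points, and passing to it costs at most $\omega n^{-3}(\sqrt n\|X\|+n)$. Hoeffding's inequality therefore gives $\Gamma\le C\sqrt n(\sqrt{p\ell}+y)$ with $Q$-probability at least $1-Ce^{-y^2}$, for all $y\ge0$.

For the second, orthonormalize the successive vectors $w_j$, omitting redundant ones. If $w_j$ is used at time $t_j$, then $\Pi^\perp_{U_{t_j}}X^\top w_j$ is standard Gaussian on $U_{t_j}^\perp$ given the past. Add an independent standard Gaussian vector in $U_{t_j}$, and call the sum $G_j$. Supplying independent extra rows if necessary, we obtain a standard Gaussian $T\times(p+1)$ matrix $G$. For $t\ge t_j$ we have $d_t\perp U_{t_j}$, and so $w_j^\top Xd_t=G_j^\top d_t$. It follows that

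$$|\Pi_{W_t}Xd_t|\le\|G\|\sqrt{v_t}.$$

Since $|c_t|^2=\sigma^2-v_t$, (13) becomes

$$\log L_t\le CT\ell+n\kappa e^{-\omega^2\sigma^2/2}+\kappa e^{-\omega^2v_t/2}\big(\Gamma+\omega\sqrt{nv_t}\,\|G\|\big).$$

The second term is at most one by (9). Off $B_t$, the inequalities $e^{-\omega^2(1+\lambda)}\le a$, $a\ge1/n$ and $\omega^2v_t\le\ell e^{\omega^2v_t/\ell}$ show that

$$\kappa e^{-\omega^2v_t/2}\le C\sqrt a,\qquad \kappa\omega\sqrt{v_t}\,e^{-\omega^2v_t/2}\le C\sqrt{a\ell}.$$

Thus, off $B_t$, we have $\log L_t\le CT\ell+C\sqrt{an\ell}\,(\sqrt p+\Xi)$ for a variable $\Xi\ge0$ with $Q(\Xi>y)\le Ce^{-y^2}$. Consequently,

$$\mathbb E_Q[L_t^21_{B_t^c}]\le C\exp\{C(T\ell+\sqrt{anp\ell}+an\ell)\}\le e^{Cp/\ell^3}.$$

As $B_{t+1}\setminus B_t\in\mathcal F_t$, the Cauchy-Schwarz inequality and (12) give

$$P(B_{t+1}\setminus B_t)\le e^{Cp/\ell^3}Q(B_T)^{1/2}\le e^{-cp/\ell^2}.$$

The event $B_0$ depends only on $\beta$, so $P(B_0)=Q(B_0)$. Summing over $t$ shows that $P(B_T)\to0$.

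*From the coefficients to the regret.* The score is

$$s(y)=-\frac y{\sigma^2}-\frac{\kappa\omega\sin\omega y}{1+\kappa\cos\omega y}.$$

If $|\sin\omega y|\ge1/2$, then (10) gives

$$|s(y+\pi/\omega)-s(y)|=\Big|\frac{2\kappa\omega\sin\omega y}{1-\kappa^2\cos^2\omega y}-\frac\pi{\omega\sigma^2}\Big|\ge\frac{\kappa\omega}2 .$$

So at least one of these two scores is at distance $\kappa\omega/4$ or more from any given number $r$. If $f$ is a normal density with variance $v\ge\omega^{-2}$, it follows that

$$\int_{|s-r|\ge\kappa\omega/4}f\ \ge\ \frac12\int_{|\sin\omega y|\ge1/2}\min\{f(y),f(y+\pi/\omega)\}\,dy\ \ge\ c_0 .$$

Here $c_0>0$ is absolute, as one sees by restricting $y$ to within $\pi\sqrt v$ of the mean.

The vector $\hat\mu-Y$ is $\mathcal F_T$-measurable. Holding it fixed, apply Lemma 3 to

$$\Psi(y)=\exp\Big[-\sum_i\min\Big\{1,\frac{4|s(y_i)-(\hat\mu_i-Y_i)|}{\kappa\omega}\Big\}\Big].$$

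This is permitted because $|s'|\le C\kappa\omega^2$. Off $B_T$ we have $\omega^2v_T\ge1$, and hence

$$\mathbb E_Q\{\Psi(\varepsilon)\mid\mathcal F_T\}\le e^{CT\ell-c_0n/2}.$$

On the event $E=\{|\hat\mu-\mu^*|\le c_0\kappa\omega\sqrt n/32\}$ we have $\Psi(\varepsilon)\ge e^{-c_0n/8}$. Therefore $Q(E\setminus B_T)\le e^{-c_0n/4}$. Choose $\omega_0$ so that $\kappa\le c_0/8$. Then $P(E\setminus B_T)\le e^{-c_0n/8}$.

With $P$-probability tending to one, $E$ fails and $|\beta|\le n^{10}$. Some admissible $\beta$ thus has regret at least $c\kappa^2\omega^2$. ∎

*Proof.* [Theorem 4] By Poisson summation, the Gaussian mass of a translated lattice is largest when the translation is zero. Completing the square then shows that $F_h$ is sub-Gaussian of scale $\tau$.

Put $\nu=\sigma^2/\tau^2\in[1,2]$. The identity

$$\varphi_{\sigma^2}(y)\varphi_\nu(y-kh)=\varphi_{\sigma^2+\nu}(kh)\,\varphi(y-kh\tau^2/\sigma^2)$$

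shows that

$$g=F_h*\varphi\ \propto\ \varphi_{\sigma^2}\,\vartheta,\qquad \vartheta(y)=\sum_{k\in\mathbb Z}\varphi_\nu(y-kh). \tag{14}$$

*The test.* Take $n$ pairs from $\mathrm{CLWE}_d$. Put $v=\sigma^2/(18n)$ and $\nu_1=\nu-h^2/d^2\ge3/4$.

1. Draw $r^2\sim v\chi_p^2$. Append $p-d$ independent standard normal coordinates to each $z_i$, and replace $y_i$ by $hy_i+\sqrt{r^2-h^2d}\,z_{i,d+1}$ modulo $h$. Apply one uniformly random rotation to all the $z_i$, and call the resulting design $Z$.
2. Draw $\zeta\sim\mathcal N(0,\nu_1I_n)$ and $m\sim\mathcal N(0,\tfrac12\sigma^2I_n-vZZ^\top)$.
3. Draw the $Y_i'$ independently from the sets $y_i+\zeta_i+h\mathbb Z$, with probabilities proportional to $\varphi_{\sigma^2/2}(Y_i'-m_i)$.
4. Draw $b\sim\mathcal N(0,n^{16}I_p)$, and apply the rule to $Z$ and $Y=Y'+Zb$.
5. Put $f=\hat\mu-Y$ and $S=f^\top\zeta/(\sqrt{\nu_1}|f|)$, with $S=0$ if $f=0$. Reject the null with probability $\min\{1,S^2/2n\}$.

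The complementary covariance in step 2 is the perturbation device of Peikert (2010). The steps are possible when $r^2\ge pv/2=\lambda/36$ and $\|Z\|^2\le9n$. These conditions fail with probability $O(n^{-7})$, and in that case we accept the null.

Under the null, $y+\zeta$ modulo $h$ is uniform and independent of $(Z,\zeta)$. Hence $f$ is independent of $\zeta$, and the rejection probability is at most $1/(2n)$.

*The law under the alternative.* Up to total variation $O(n^{-7})$, step 1 produces $y=Z\beta_0+h\eta$ modulo $h$, where $\beta_0\sim\mathcal N(0,vI_p)$ is independent of $Z$. Put

$$\varepsilon=Y'-Z\beta_0=h\eta+\zeta+hk,\qquad k\in\mathbb Z^n.$$

Since $\sigma^2/h^2\ge n/p\ge\ell^{10}$, Poisson summation shows that every normalizing sum in step 3 is $h^{-1}\{1+O(e^{-\ell^{10}})\}$. Up to a factor $1+O(n^{-7})$, the conditional probability of $k$ is therefore

$$h^n\prod_i\varphi_{\sigma^2/2}\{\varepsilon_i+(Z\beta_0-m)_i\}.$$

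Given $Z$, the vector $Z\beta_0-m$ is $\mathcal N(0,\frac12\sigma^2I_n)$ and is independent of $(\eta,\zeta)$. Integrating it out leaves $h^n\prod_i\varphi_{\sigma^2}(\varepsilon_i)$. Up to the same error, the pairs $(\varepsilon_i,\zeta_i)$ are thus iid and independent of $Z$, with density proportional to

$$\varphi_{\sigma^2}(\varepsilon)\,\varphi_{\nu_1}(\zeta)\sum_k\varphi_{h^2/d^2}(\varepsilon-\zeta-kh).$$

Under this density, (14) shows that $\varepsilon_i\sim g$ and that

$$\mathbb E(\zeta_i\mid\varepsilon_i)=-\nu_1\frac{\vartheta'(\varepsilon_i)}{\vartheta(\varepsilon_i)}=-\nu_1\{s(\varepsilon_i)+\varepsilon_i/\sigma^2\}. \tag{15}$$

We have $Y=Z\beta+\varepsilon$ with $\beta=\beta_0+b$. Replacing $\beta$ by $b$ changes the joint law of $(Z,\beta,\varepsilon,\zeta)$ by at most $\mathbb E|\beta_0|/n^8\le n^{-7}$ in total variation. Conditioning on $|b|\le n^{10}$ changes it by still less. We may therefore calculate in model (1), with $F=F_h$ and an independent admissible $\beta$.

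*The power.* Write the maximal risk as $1-\gamma$. We may assume $\gamma>2/\sigma^2$. Since $\mathbb E(u\mid\varepsilon)=-s(\varepsilon)$, the bound on the risk says that

$$\mathbb Ef^\top s(\varepsilon)\ge n\gamma/2+\mathbb E|f|^2/2 .$$

Using (15), the inequality $|f^\top\varepsilon|/\sigma^2\le|f|^2/4+|\varepsilon|^2/\sigma^4$, and $\mathbb E|\varepsilon|^2\le n\sigma^2$, we obtain

$$\frac{n\gamma}2-\frac n{\sigma^2}+\frac{\mathbb E|f|^2}4\ \le\ -\frac{\mathbb Ef^\top\zeta}{\nu_1}\ \le\ \frac{\mathbb E|f|^2}4+\frac{\mathbb ES^2}{\nu_1}.$$

Also $S^2\le|\zeta|^2/\nu_1$, and the law of the right side has density at most twice that of $\chi_n^2$. Hence $\mathbb E(S^2-2n)_+\le1$. It follows that

$$A\ge\tfrac3{16}(\gamma-2/\sigma^2)-C/n,$$

which implies the assertion. ∎

*Proof.* [Corollary 2] Suppose that the rule runs in time $n^k$. Take $d=\lceil n^{\delta/2}\rceil$ under (P). Under (E) take $d=\lceil K\ell\rceil$, with $K$ large in terms of $k$ and $\alpha$. In either case $A\le1/n$ for large $n$. Whenever $\lambda\ge1$ we have $\sigma^2\ge\ell^{10}$, and Theorem 4 shows that the maximal regret at $F_h$ is at least $J-o(1)$.

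For (i), take $h=\min\{d/2,\sqrt{\lambda/d}/6\}$, which tends to infinity. Rounding $\varepsilon_i$ to the nearest atom of $F_h$ estimates $\xi_i$ with error at most $2|u_i|1\{|u_i|\ge h/4\}$. Hence the oracle's risk $1-J$ tends to zero.

For (ii), sufficiency follows from Theorem 2. If $\lambda$ is not $o(\ell)$, then along a subsequence we may take a fixed $h>0$. Put $\omega=2\pi/h$. The Fourier series of $\vartheta$ in (14) has positive coefficients, and gives $\mathbb E\cos\omega\varepsilon\ge\frac12e^{-\omega^2}$. Therefore

$$J\ge\{\mathbb E\,s(\varepsilon)\sin\omega\varepsilon\}^2=\omega^2(\mathbb E\cos\omega\varepsilon)^2\ge\tfrac14\omega^2e^{-2\omega^2},$$

and the regret does not tend to zero. ∎
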